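# How Fast Can Distributed Soft Thresholding Be? Lower Bounds for Every Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the distributed iterative soft thresholding algorithm (DISTA) can be accelerated by tuning. Each of $N$ nodes takes $m$ Gaussian measurements of a $k$-sparse signal of length $n$, with $\min\{m,k\}\ge\log^2(nN)$. The governing quantity is $\kappa=(n/m)e^{-m/2k}$, which is assumed large and involves neither the graph nor $N$.

We prove two lower bounds, stated here without noise and up to powers of $1+m/k$. A constant tuning with symmetric weights and comparable stepsizes needs order $\kappa$ iterations, if it converges from zero to a stable fixed point with the correct signs. With arbitrary time-varying parameters and doubly stochastic weights, halving the error from a suitable warm start takes order $\sqrt\kappa/R$ iterations, if the error never grows by more than a factor $R$.

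We give matching constructions on complete graphs. For $m\asymp k$ and entries of equal magnitude, the optimal counts from zero are $\Theta(n/k)$ for such constant tunings and $\Theta(\sqrt{n/k})$ for schedules with bounded estimates. For $m=2\beta k\log(n/k)$ with $0<\beta<1$ and $k\le n^{1-\Omega(1)}$, the optimal local convergence times are $(n/k)^{1-\beta+o(1)}$ and, with bounded overshoot, its square root.

**Keywords:** distributed compressed sensing, soft thresholding, consensus algorithms, iteration complexity.

## I. Introduction

Compressed sensing recovers a sparse signal from few linear measurements. When the measurements are spread over a sensor network without a fusion center, recovery relies on repeated local exchanges, and every iteration costs energy. For this setting Ravazzi, Fosson and Magli [1] introduced DISTA, in which a node averages its neighbors' estimates, adds its own gradient, and thresholds the result. They prove convergence on regular graphs for stepsizes $\tau_v<\|A_v\|^{-2}$. They keep the parameters constant by design, and report slower convergence than consensus ADMM.

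We ask whether this slowness comes from the tuning or from the recursion itself. In centralized recovery the analogous stepsize rule is very conservative: sparsity permits much longer steps, and these give rates that do not depend on the dimension [6]. One might expect the same of a well-connected network that holds enough measurements in total.

This expectation is false, because a node thresholds its gradient before anyone has averaged it. On the support of the signal, the gradient must overcome the threshold. Off the support, the same gradient then exceeds the threshold in roughly $ne^{-m/2k}$ entries, where $m$ counts only that node's measurements. These entries limit the stable stepsize. They also force any fast schedule to inflate the estimates.

We turn this observation into lower bounds that allow the weights and parameters to be chosen with knowledge of all the data. For $m=O(k)$, the stepsize rule of [1] is optimal up to a constant, even if only local stability is required. We also propose an alternating schedule that needs no extra memory and, for $m\asymp k$, reduces the iteration count to its square root. In that regime no schedule with bounded estimates improves on it by more than a constant factor.

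## II. Problem formulation

### A. Notation

Unmarked norms are Euclidean for vectors and operator norms for matrices. The symbols $x_J$ and $A_J$ denote restriction to the entries or columns in $J$. A bar denotes the average over nodes. Soft thresholding is $\eta_\alpha(u)=\operatorname{sgn}(u)(|u|-\alpha)_+$, applied entrywise.

The letters $c,C$ denote positive universal constants. *With high probability* (w.h.p.) means with probability at least $1-C/n$.

### B. Model and assumptions

Fix $x_0\in\mathbb R^n$ with support $S$ of size $k$, and let $\sigma=\operatorname{sgn}(x_0)$. Each of the $N$ nodes holds $A_v\in\mathbb R^{m\times n}$ and $y_v=A_vx_0+\xi_v$. The stacked matrix is $A$. Put
$$\mu=\sqrt{m/k},\qquad \ell=1+\frac mk,\qquad \kappa_\theta=\frac nm\exp\Big(-\frac{m}{2k(1-2\theta)^2}\Big),\qquad \kappa=\kappa_0 .$$
The following assumptions hold throughout.

**Assumption 1.** The entries of the $A_v$ are independent $\mathsf N(0,1)$ variables.

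**Assumption 2.** $\min\{m,k\}\ge\log^2(nN)$, $k\le n/2$, and $\kappa\ge C\ell^2$ for a sufficiently large $C$.

The normalization in Assumption 1 only rescales the stepsizes. Assumption 2 implies that $n$ is large, $m\le n$ and $m\le2k\log n$.

We collect the estimates in $X=(x_1,\dots,x_N)$ and measure the error by
$$\operatorname{err}(t)^2=\frac1N\sum_v\|x_v(t)-x_0\|^2 .$$

### C. Distributed iterative soft thresholding

One full iteration of DISTA is the map $\Gamma$ given by
$$x_v(t+1)=\eta_\alpha\Big[\sum_wW_{vw}x_w(t)+h_vA_v^{\mathsf T}\big(y_v-A_vx_v(t)\big)\Big].\tag{1}$$
In [1], $W=qI+(1-q)P^2$ for a symmetric stochastic matrix $P$, and $h_v=q\tau_v$. We allow any symmetric stochastic $W$ and any $\alpha,h_v>0$.

We use three notions for a fixed point $X^\star$ of $\Gamma$.

- It is *$\theta$-accurate* if $\operatorname{sgn}x^\star_{v,j}\ne\sigma_j$ for at most $\theta Nk$ pairs $(v,j)$ with $j\in S$. Nothing is required off $S$.
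- It is *stable* if it is stable in the sense of Lyapunov.
- Its *convergence factor* $\varrho$ is the infimum of the $\lambda>0$ such that $\|\Gamma^tX-X^\star\|_F\le C_\lambda\lambda^t\|X-X^\star\|_F$ for all $t$ and all $X$ near $X^\star$.

For time-varying tunings we consider the larger class
$$x_v(t+1)=\eta_{\alpha_v(t)}\Big[\sum_wW_{vw}(t)x_w(t)+A_v^{\mathsf T}z_v(t)\Big].\tag{2}$$
Here $W(t)$ is stochastic, $\alpha_v(t)\ge0$, and $z_v(t)\in\mathbb R^m$ is *arbitrary*. This covers adaptive stepsizes, continuation of the threshold, changing topologies and preconditioning of the local residual.

## III. Proposed alternating schedule

### A. Description

The schedule is DISTA on the complete graph, with $q$ alternating between $1$ and $0$. The parameter $R$ trades speed against overshoot.

> **Algorithm 1.** Take $1\le R\le\sqrt\kappa/2$, a common initial estimate, and a bound $E_0$ on its error. Set
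> $$\gamma=Re^{-3\mu/2}/\sqrt\kappa,\qquad \omega=\min\{1,1/\mu\},\qquad E_i=(1-\omega\gamma/2)^iE_0 .$$
> For $t=2i$, with $\alpha_i=(1-\omega)\gamma E_i/\sqrt k$:
> $$x_v(t+1)=\eta_{\alpha_i}\big[x_v(t)+(\gamma/m)A_v^{\mathsf T}(y_v-A_vx_v(t))\big].$$
> For $t=2i+1$, with $\alpha_i'=\omega\gamma E_i/(4\sqrt k)$:
> $$x_v(t+1)=\eta_{\alpha_i'}\big[\bar x(t)\big].$$

The first step can be too long to be stable if repeated. The second removes the spurious entries before they enter another gradient.

### B. Discussion and comparison with related work

Earlier methods fall into two classes.

*1) Methods that threshold the local gradient.* Convergence of DISTA is established in [1], [2]. The closest work to ours is by Ji, Scutari, Sun and Honnappa [3], who study (1) with a common stepsize. For isotropic designs on well-connected graphs, they reach the centralized statistical accuracy in $O(nN\log N)$ iterations per constant-factor reduction of the error. They call the dependence on $n$ an unavoidable speed–accuracy dilemma, on the evidence of this upper bound and of experiments. Theorem 1 proves such an obstruction and shows how it weakens as $m/k$ grows. We know of no earlier lower bound that covers all tunings of (1), or the class (2).

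*2) Methods that aggregate gradients first or keep extra state.* These include adapt-then-combine schemes [4], gradient tracking [5] and distributed hard thresholding [7]. They can avoid a polynomial dependence on $n$, and our lower bounds do not apply to them. Separating gradient steps from averaging steps, as Algorithm 1 does, is a known device [8].

The proofs borrow several ideas. Linearization on the active set is standard [9]. The two-step energy comes from the theory of symmetric threshold networks [10], [11]. Lemma 5 is related to the quotient property of Gaussian matrices [12], and inequality (8) is a discrete Kato inequality. The constructions condition on the columns in $S$, as in [13].

## IV. Main results

### A. Theoretical results

Write $h_{\min}$ and $h_{\max}$ for the smallest and largest stepsizes.

**Theorem 1 (Constant parameters).** *Let $0\le\theta\le1/4$ and $\kappa_\theta\ge C\ell^2$. W.h.p. the following hold simultaneously for all tunings of (1), all noise vectors, and all $\theta$-accurate fixed points $X^\star$.*

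*(a) If $X^\star$ is stable, then $h_{\min}\le C\ell/(m\kappa_\theta)$.*

*(b) Suppose that $X^\star$ is stable, that the iterates from $X(0)=0$ converge to it, and that $\sum_v\|\xi_v\|^2\le\|Ax_0\|^2$. Then $\operatorname{err}(t)\le\|x_0\|/2$ requires*
$$t\ge c\,\frac{h_{\min}}{h_{\max}}\cdot\frac{\kappa_\theta}{\ell}.$$

*(c) If $\theta=0$ and there is no noise, then $1-\varrho\le C\ell^{3/2}/\kappa$, however unequal the stepsizes are.*

The rule of [1] gives $h_v=O(1/n)$. By (a) with $\theta=0$, a common stepsize can exceed this by a factor of at most $C\ell e^{m/2k}$.

**Theorem 2 (Arbitrary schedules).** *Fix $R\ge1$. W.h.p. every sequence of the form (2) satisfies the following.*

*(a) Let the $W(t)$ be doubly stochastic, and let $x_v(0)=x_0-\varepsilon\sigma$ with $0<\varepsilon<\min_{j\in S}|x_{0,j}|/(R\sqrt{Nk})$. If $\operatorname{err}(t)\le R\operatorname{err}(0)$ for $t\le T$ and $\operatorname{err}(T)\le\operatorname{err}(0)/2$, then*
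$$T\ge c\sqrt\kappa/R .$$

*(b) Let $X(0)=0$ and $\|x_0\|_1\ge\frac34\sqrt k\|x_0\|$. If $\|x_v(t)\|\le R\|x_0\|$ for all $v$ and $t\le T$, and $\|x_v(T)-x_0\|\le\|x_0\|/4$ at some node, then*
$$T\ge\sqrt{n/k}\;e^{-CR^2\ell}.$$

Part (a) applies although the nodes start in agreement and with the correct support. The condition on $x_0$ in (b) holds when the nonzero entries have equal magnitude. It also holds for typical Gaussian entries, as used in [1].

**Theorem 3 (Attainment).** *Let the graph be complete, with uniform weights, and let there be no noise. Each statement holds w.h.p.*

*(a) Let $Nm\ge Ck\log n$ and $0<\varepsilon<1$. Take $q=1/2$, $h_v=h=1/(20n)$ and $\alpha=\varepsilon hm\|x_0\|/\sqrt k$. From zero, (1) converges to a stable fixed point, and $\operatorname{err}(t)\le C\varepsilon\|x_0\|$ for all $t\ge20n/(m\varepsilon^2)$.*

*(b) Let $m\ge k/10$ and $N\ge\log^6n$. Take $q=1/2$ and $h_v=h=(N^3e^{3\mu}m\kappa)^{-1}$. For all sufficiently small $\alpha$, (1) has a stable $0$-accurate fixed point, whose error tends to zero with $\alpha$, and*
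$$1-\varrho\ge(4N^3e^{3\mu}\kappa)^{-1}.$$

*(c) Let $N\ge C(1+k/m)\log n$. Start Algorithm 1 from a nonrandom vector supported in $S$, for example zero. For $t\le n^2$,*
$$\operatorname{err}(t)\le CRE_{\lfloor t/2\rfloor},\qquad \max_v\|x_v(t)-x_0\|\le CR\sqrt{1+k/m}\,E_{\lfloor t/2\rfloor},$$
*and $\operatorname{err}(t)\le E_{t/2}$ for even $t$. The bound $E_{\lfloor t/2\rfloor}$ halves every $Ce^{3\mu}\sqrt\kappa/R$ iterations.*

The proofs are in the Appendix.

### B. Scaling laws

**Corollary 4.** *Consider noise-free measurements on the complete graph, and let $R$ be a sufficiently large fixed constant. The following hold w.h.p.*

*(i) Let $k/10\le m\le10k$, $N\ge C\log n$, $n/k\ge C$ and $x_0\in\{0,\pm1\}^n$. The least number of iterations needed to reach relative error $1/4$ from zero is:*

- *$\Theta(n/k)$ among constant tunings with a common stepsize that converge to a stable $\frac14$-accurate fixed point;*
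- *$\Theta(\sqrt{n/k})$ among sequences (2) with $\|x_v(t)\|\le R\|x_0\|$.*

*(ii) Fix $\beta,\delta\in(0,1)$. Let $\log^3n\le k\le n^{1-\delta}$, $m=\lceil2\beta k\log(n/k)\rceil$ and $N=\lceil\log^6n\rceil$. As $n\to\infty$:*

- *the least value of $1/(1-\varrho)$ over constant tunings and $0$-accurate fixed points with $\varrho<1$ is $(n/k)^{1-\beta+o(1)}$;*
- *the least halving time in the setting of Theorem 2(a) is $(n/k)^{(1-\beta)/2+o(1)}$.*

*Proof.* For (i), combine Theorems 1(b) and 3(a), and then Theorems 2(b) and 3(c). For such a signal, the fraction of wrong signs is at most $\operatorname{err}^2/\|x_0\|^2$. For (ii), $\kappa=(n/k)^{1-\beta+o(1)}$, while $N$, $\ell$ and $e^\mu$ are all $(n/k)^{o(1)}$. Combine Theorems 1(c) and 3(b), and then Theorems 2(a) and 3(c). ∎

Both exponents vanish at $m\approx2k\log(n/k)$. This is the threshold at which a *single* node can recover the signal by $\ell_1$ minimization [14].

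## V. Concluding remarks

The speed of DISTA is limited by the number of measurements at each node, however many the network holds in total. With constant parameters the relevant time scale is $\kappa$. Varying the parameters, with bounded overshoot, reduces it to $\sqrt\kappa$.

Two gaps remain. For $m\gg k$, the exponents are matched only for local convergence, and we do not claim that the long steps of Theorem 3(b) converge from zero. For $m\ll k$, the warm-start law $\sqrt{n/m}/R$ is sharp, but our bound for schedules started at zero is only of order $\sqrt{n/k}$.

## Appendix

### A. Gaussian estimates

We use three standard facts [15, Chs. 6, 8, 9].

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2L^2}$.
- **(F2)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$.
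- **(F3)** If $Nm\ge Cs\log n$, then w.h.p. $\|Aw\|^2\ge Nm\|w\|^2/2$ for all $s$-sparse $w$. Moreover, for all $w$ and all $|J|\le s$,
$$\|w_J\|\le\frac{\|w_{J^c}\|_1}{2\sqrt s}+C\frac{\|Aw\|}{\sqrt{Nm}} .$$

Let $\Lambda=\log(nN)$, and let $a_{vj}$ be the columns of $A_v$. By (F1), (F2) and Assumption 2, w.h.p. for all $v,j$,
$$\|a_{vj}\|^2\ge m/2,\qquad\|A_{v,S}\|\le\sqrt m+2\sqrt k,\qquad\|A_vx_0\|^2\le2m\|x_0\|^2 .\tag{3}$$
Also $\|A_v\sigma\|\le\sqrt k(\sqrt m+2\sqrt\Lambda)$ w.h.p. Since $m\le2k\Lambda$ and $\Lambda^2\le\min\{m,k\}$, this gives
$$b:=\max_v\|A_v\sigma\|/k,\qquad b^2\le\min\{\mu^2+10,\;2\mu^2\}.\tag{4}$$

**Lemma 5.** *Let $\nu\ge1$, $p=\Pr[\mathsf N(0,1)\ge\nu]$ and $K=(n-k)p/2$. Suppose $K\ge Cm\nu^2$. W.h.p., for every node $v$ and every $z\in\mathbb R^m$, at least $K$ columns satisfy $\langle a_{vj},z\rangle\ge\nu\|z\|$.*

*Proof.* The relative deviation inequality of Vapnik and Chervonenkis [16, Sec. 5.1] states that, for $n'$ independent samples and a class of sets with shatter function $\mathbb S$,
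$$\Pr\Big[\sup_B\frac{P(B)-P_{n'}(B)}{\sqrt{P(B)}}>\epsilon\Big]\le4\,\mathbb S(2n')e^{-n'\epsilon^2/4}.$$
Apply it to the $n'=n-k$ columns outside $S$, with $\epsilon=\sqrt p/2$ and the half-spaces $\{a:\langle a,z\rangle\ge\nu\}$, $\|z\|=1$.

Half-spaces have VC dimension $m+1$, and $\log(1/p)\le C\nu^2$. By Sauer's lemma,
$$\log\mathbb S(2n')\le2m\big(\log(K/m)+C\nu^2\big)\le K/16 .$$
The failure probability at one node is thus at most $4e^{-K/16}$. Take a union bound over the nodes. ∎

For one step of (2), put $g_v=A_v^{\mathsf T}z_v$ and $p_v=x_v(t+1)-\sum_wW_{vw}x_w(t)$. The definition of $\eta$ gives
$$g_v=\alpha_vs_v+p_v,\tag{5}$$
where $\|s_v\|_\infty\le1$ and $s_v$ equals the sign of $x_v(t+1)$ on its support. Hence $|p_{vj}|\ge(|g_{vj}|-\alpha_v)_+$, and Lemma 5 yields
$$\|p_v\|\ge\sqrt K\,\big(\nu\|z_v\|-\alpha_v\big)_+ .\tag{6}$$

In Theorems 1 and 2(a) we take $\nu=\sqrt{\mu^2+20}/(1-2\theta)$, with $\theta=0$ in the latter. Since $p\ge ce^{-\nu^2/2}/\nu$, we have $K\ge cm\kappa_\theta/\sqrt\ell$, so Lemma 5 applies.

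### B. Proof of Theorem 1

Define self-adjoint operators on $\mathbb R^{n\times N}$ by
$$\mathsf LX=X-XW,\qquad(\mathsf BX)_v=h_vA_v^{\mathsf T}A_vx_v,\qquad\mathsf H=\mathsf L+\mathsf B,\qquad\mathsf M=I-\mathsf H .$$
Note that $0\preceq\mathsf L\preceq2I$.

At a fixed point, let $u_{vj}$ be the argument of $\eta_\alpha$. Put $\mathcal T=\{|u_{vj}|>\alpha\}$, which is the support of $X^\star$, and $\mathcal T^+=\{|u_{vj}|\ge\alpha\}$. Write $\mathsf M_{\mathcal T}$ for the principal submatrix indexed by $\mathcal T$.

**Lemma 6.** *We have $\varrho\ge\|\mathsf M_{\mathcal T}\|$, and stability implies $\|\mathsf M_{\mathcal T}\|\le1$. If $\|\mathsf M_{\mathcal T^+}\|<1$, then $X^\star$ is stable and $\varrho\le\|\mathsf M_{\mathcal T^+}\|$.*

*Proof.* Let $\Pi$ be the projection onto the convex cone of arrays $D$ that vanish off $\mathcal T^+$ and satisfy $u_{vj}D_{vj}\ge0$ on $\mathcal T^+\setminus\mathcal T$. For small $D$,
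$$\Gamma(X^\star+D)=X^\star+\Pi\mathsf MD .$$
After one step the perturbation is supported on $\mathcal T^+$, which proves the last claim.

Now let unit arrays $D,D'$ in the cone maximize $\lambda=\langle D',\mathsf MD\rangle$. Then $\lambda\ge\|\mathsf M_{\mathcal T}\|$, and we may assume $\lambda>0$. Optimality in each argument gives $\Pi\mathsf MD=\lambda D'$ and $\Pi\mathsf MD'=\lambda D$. So the orbit of $X^\star+\epsilon D$ is at distance exactly $\epsilon\lambda^t$ from $X^\star$ for as long as it stays near $X^\star$. This proves the first two claims. ∎

At the fixed point, (5) holds with $z_v=h_v(y_v-A_vx_v^\star)$ and $p_v=(\mathsf LX^\star)_v$. The $p_v$ sum to zero, so
$$\sum_v\langle z_v,A_v\sigma\rangle=\alpha\sum_v\langle s_v,\sigma\rangle\ge(1-2\theta)\alpha Nk .$$
Let $Z=N^{-1}\sum_v\|z_v\|$. By (4) and the choice of $\nu$,
$$Z\ge(1-2\theta)\alpha/b>0,\qquad\nu Z-\alpha\ge cZ/\sqrt\ell .\tag{7}$$

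**Part (a).** We first show that neighbors can cancel at most half of the amount by which the gradients exceed the threshold. Fix a coordinate $j$, and let $w=(x^\star_{v,j})_v$. By (5),

- if $w_v=0$, then $(|g_{vj}|-\alpha)_+\le|(Ww)_v|$;
- if $w_v\ne0$, then $(|g_{vj}|-\alpha)_+\ge|w_v|-|(Ww)_v|$.

Since $\|Ww\|_1\le\|w\|_1$, it follows that
$$\sum_{v:\,w_v=0}(|g_{vj}|-\alpha)_+\le\sum_{v:\,w_v\ne0}(|g_{vj}|-\alpha)_+ .\tag{8}$$
Let $T_v$ be the support of $x_v^\star$. Sum (8) over $j$ and apply Lemma 5:
$$KN(\nu Z-\alpha)\le\sum_{v,j}(|g_{vj}|-\alpha)_+\le2\sum_v\sqrt{|T_v|}\,\|A_{v,T_v}\|\,\|z_v\| .$$

By (3), $m|T_v|/2\le\|A_{v,T_v}\|_F^2\le m\|A_{v,T_v}\|^2$. Testing $\|\mathsf M_{\mathcal T}\|\le1$ on arrays supported at node $v$ gives $h_v\|A_{v,T_v}\|^2\le2$. The right side above is therefore at most $CNZ/h_{\min}$. With (7),
$$h_{\min}\le C\sqrt\ell/K\le C\ell/(m\kappa_\theta).$$

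**Part (b).** The usual objective need not decrease when the steps are long. We use instead the symmetric function
$$\begin{aligned}\mathcal E(X,X')={}&\tfrac12\|X\|_F^2+\tfrac12\|X'\|_F^2-\langle XW,X'\rangle\\&+\sum_v\Big(h_v\langle A_vx_v-y_v,\,A_vx_v'-y_v\rangle+\alpha\|x_v\|_1+\alpha\|x'_v\|_1\Big).\end{aligned}$$
It is $1$-strongly convex in $X'$ and is minimized at $X'=\Gamma X$. Setting $X(-1)=0$, we get
$$\mathcal E(X(t+1),X(t))\le\mathcal E(X(t),X(t-1))-\tfrac12\|X(t+1)-X(t-1)\|_F^2 .$$
The initial value is $\sum_vh_v\|y_v\|^2$, and the limit is $\mathcal E(X^\star,X^\star)\ge0$.

The array $X(t)$ is a sum of at most $t$ of these two-step increments. By Cauchy–Schwarz, (3) and the assumption on the noise,
$$\|X(t)\|_F^2\le2t\sum_vh_v\|y_v\|^2\le16\,t\,h_{\max}Nm\|x_0\|^2 .$$
The required accuracy forces $\|X(t)\|_F^2\ge N\|x_0\|^2/4$. Hence $t\ge1/(64h_{\max}m)$, and part (a) completes the proof.

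**Part (c).** Let $F$ have columns $f_v=x_0-x_v^\star$. Since $\theta=0$, $F$ is supported on $\mathcal T$. Without noise, (5) reads $(\mathsf HF)_v=\alpha s_v$. Off $S$ we have $f_{vj}s_{vj}\le0$, so
$$Q:=\langle F,\mathsf HF\rangle\le\alpha\sum_v\langle f_v,\sigma\rangle\le\alpha\sqrt{Nk}\,\|F\|_F .$$
On the other hand, (6), Jensen's inequality, (7) and (4) give
$$2Q\ge\|\mathsf LF\|_F^2=\sum_v\|p_v\|^2\ge KN(\nu Z-\alpha)^2\ge\frac{cKN\alpha^2k}{\ell m}.$$
By Lemma 6,
$$1-\varrho\le\frac{Q}{\|F\|_F^2}\le\frac{\alpha^2Nk}{Q}\le\frac{C\ell m}{K}\le\frac{C\ell^{3/2}}{\kappa}.\qquad∎$$

### C. Proof of Theorem 2

**Part (a).** The bound on $\varepsilon$ ensures that all signs on $S$ are correct up to time $T$. By (5), the inequality $b\le\nu$, and (6),
$$\langle p_v,\sigma\rangle\le k\big(b\|z_v\|-\alpha_v\big)\le\frac{kb}{\nu}\big(\nu\|z_v\|-\alpha_v\big)\le\frac{kb}{\nu\sqrt K}\|p_v\|\le C\sqrt{\frac k\kappa}\,\|p_v\| .$$
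Since $W(t)$ is doubly stochastic, $\bar p=\bar x(t+1)-\bar x(t)$ and
$$\frac1N\sum_v\|p_v\|\le\operatorname{err}(t)+\operatorname{err}(t+1).$$
Thus $B(t)=\langle x_0-\bar x(t),\sigma\rangle/\sqrt k$ decreases by at most $CR\operatorname{err}(0)/\sqrt\kappa$ per step. Since $B(0)=\operatorname{err}(0)$ and $B(T)\le\operatorname{err}(0)/2$, the claim follows.

**Part (b).** Normalize $\|x_0\|=1$ and take $\nu=4R(\mu+2)$. Then $K\ge cne^{-\nu^2}$ and $\nu^2\le CR^2\ell$. If the hypothesis of Lemma 5 fails, then $n/k\le e^{CR^2\ell}$, and the claim reduces to $T\ge1$. Otherwise, let
$$\varphi(t)=\max\Big\{\sqrt k/4,\ \max_v\|x_{v,S}(t)\|_1\Big\}.$$
We have $\varphi(0)=\sqrt k/4$ and $\varphi(T)\ge\sqrt k/2$.

Consider a node with $\|x_{v,S}(t+1)\|_1>\sqrt k/4$. Let $s$ be the sign vector of $x_{v,S}(t+1)$, and let $a$ be its number of nonzero entries. The norm bound gives $a\ge k/(16R^2)$, so $\|A_{v,S}s\|\le a\nu$ by (3). By (5), (6) and $\|p_v\|\le2R$,
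$$\|x_{v,S}(t+1)\|_1\le\varphi(t)+a\big(\nu\|z_v\|-\alpha_v\big)\le\varphi(t)+\frac{2Rk}{\sqrt K}.$$
Therefore $T\ge\sqrt{K/k}/(8R)\ge\sqrt{n/k}\,e^{-CR^2\ell}$. ∎

### D. Proof of Theorem 3

Let $X^\perp$ have columns $x_v-\bar x$. For $q=1/2$ on the complete graph, $\mathsf LX=X^\perp/2$. Put $\Sigma=A_S^{\mathsf T}A_S/N$. In parts (b) and (c), (F2) gives w.h.p.
$$\|\Sigma/m-I\|\le C\sqrt{k/(Nm)} .\tag{9}$$

**Part (a).** Normalize $\|x_0\|=1$. W.h.p. $\|A_v\|^2\le9n$ for all $v$, so $0\preceq\mathsf H\preceq I$. Hence $\Gamma$ is nonexpansive, and the iterates converge by [1, Theorem 2]. Moreover, $\Gamma$ is the unit-step proximal gradient map of
$$\mathcal F(X)=\tfrac14\|X^\perp\|_F^2+\sum_v\Big(\tfrac h2\|A_vx_v-y_v\|^2+\alpha\|x_v\|_1\Big).$$
By [17, Lemma 2.3], for every $U$,
$$2\big(\mathcal F(\Gamma X)-\mathcal F(U)\big)\le\|X-U\|_F^2-\|\Gamma X-U\|_F^2 .$$
Taking $U=X$ shows that $\mathcal F$ does not increase. Taking $U=(x_0,\dots,x_0)$ and summing gives $\mathcal F(X(t))-\mathcal F(U)\le N/(2t)$.

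Put $w=\bar x(t)-x_0$, $r_1=\|Aw\|/\sqrt{Nm}$ and $r_2=\|w_{S^c}\|_1/\sqrt k$. We have
$$h\|Aw\|^2\le2h\sum_v\|A_vx_v-y_v\|^2+\|X^\perp\|_F^2,\qquad \sum_v\|x_v\|_1\ge N\|\bar x\|_1 .$$
Divide the bound on $\mathcal F$ by $Nhm$. For $t\ge1/(hm\varepsilon^2)$ we obtain
$$\frac{\|X^\perp\|_F^2}{8Nhm}+\frac{r_1^2}{8}+\varepsilon\big(r_2-\|w_S\|\big)\le\frac{\varepsilon^2}{2}.$$
By (F3), $\|w_S\|\le r_2/2+Cr_1$. Thus $r_1$, $r_2$, $\|w_S\|$ and $\|X^\perp\|_F/\sqrt N$ are all at most $C\varepsilon$.

Finally, apply (F3) to the $k$ largest entries of $w$. The other entries have norm at most $\|w\|_1/\sqrt k\le C\varepsilon$, so $\|w\|\le C\varepsilon$.

**Part (b).** Put $\epsilon=1/\log n$ and $K_1=m\kappa e^{3\mu}\ge m$, so that $h=1/(N^3K_1)$. Let $\operatorname{clip}(u)=u-\eta_1(u)$.

*Step 1: a reference point.* Let $e^0$ equal $-(h\Sigma)^{-1}\sigma_S$ on $S$ and zero elsewhere. Put $z_v^0=-hA_ve^0$ and $g^0_v=A_v^{\mathsf T}z_v^0$. Then $\bar g^0_S=\sigma_S$. By (3) and (9),
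$$\|z_v^0\|\le(1+\epsilon)(\mu+2)/\mu^2\le C .$$

Given $A_S$, the variables $g^0_{vj}$ with $j\notin S$ are independent centered Gaussians with standard deviation $\|z^0_v\|$. Since $4\epsilon\mu\le1$, we have $(1-3\epsilon)/\|z_v^0\|\ge\mu-3$. Therefore
$$\Pr\big[|g^0_{vj}|\ge1-3\epsilon\big]\le e^{-(\mu-3)_+^2/2}\le K_1/n .$$
Also $\mathbb E\operatorname{clip}(g^0_{vj}+\epsilon)\ge c\epsilon$ and $N\epsilon^4\ge\log^2n$. Chernoff's bound, (F1)–(F3) and union bounds now give the following w.h.p.

1. At each node, at most $2K_1$ indices $j\notin S$ have $|g^0_{vj}|\ge1-3\epsilon$, and all $j\notin S$ have $|g^0_{vj}|\le C\sqrt\Lambda$.
2. For each $j\notin S$, the node averages of $g^0_{vj}$ and of $\eta_{1-\epsilon}(g^0_{vj})$ are at most $\epsilon^2$ in modulus. The node averages of $\operatorname{clip}(\pm g^0_{vj}+\epsilon)$ exceed $2\epsilon^2$.
3. For each $j\notin S$, some node has $|g^0_{vj}|\le1/2$.
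4. $\|A_{v,J}\|^2\le C(m+|J|\log n)$ for all $v,J$, and $\|Aw\|^2\ge Nm\|w\|^2/2$ for all $11m$-sparse $w$.

*Step 2: the fixed point.* For $E=(e_1,\dots,e_N)$, consider
$$\Psi(E)=\tfrac14\|E^\perp\|_F^2+\sum_v\Big(\tfrac h2\|A_ve_v\|^2+\langle\sigma,e_v\rangle+\|e_{v,S^c}\|_1\Big).$$
Let $w_v$ equal $g_v^0-\sigma$ on $S$ and $\eta_{1-\epsilon}(g^0_v)$ off $S$. Then $\bar w_S=0$, $\|\bar w\|_\infty\le\epsilon^2$ and $\|w_v\|^2\le CK_1\Lambda$.

Write $e_v=e^0+\Delta_v$. Expanding $\Psi$ and using
$$\sum_v\langle w_v,\Delta_v\rangle=\sum_v\langle w_v,\Delta_v-\bar\Delta\rangle+N\langle\bar w,\bar\Delta\rangle,$$
we find
$$\Psi(E)-\Psi(e^0,\dots,e^0)\ge\tfrac18\|\Delta^\perp\|_F^2+\sum_v\Big(\tfrac h2\|A_v\Delta_v\|^2+\tfrac\epsilon2\|\Delta_{v,S^c}\|_1-2\|w_v\|^2\Big).$$
As $A_S$ is injective, $\Psi$ is coercive and has a minimizer $E$. At this minimizer,
$$\|hA_v\Delta_v\|^2\le ChNK_1\Lambda\le CN^{-11/6}.\tag{10}$$

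For small $\alpha$, the vectors $x_v^\star=x_0+\alpha e_v$ have the correct signs on $S$. The optimality conditions for $\Psi$ then say that $X^\star$ is a fixed point of (1). With $g_v=-hA_v^{\mathsf T}A_ve_v$, they give, for $j\notin S$,
$$s_{vj}=\operatorname{clip}(g_{vj}+\bar e_j/2),\qquad\bar s_j=\bar g_j .\tag{11}$$
Such a pair $(v,j)$ belongs to $\mathcal T^+$ exactly when $|s_{vj}|=1$.

*Step 3: the active set.* Let $J_v=\{j:|g_{vj}-g^0_{vj}|>\epsilon^2\}$. By (10) and property 4,
$$\epsilon^4|J_v|\le C(m+|J_v|\log n)N^{-11/6}.$$
Since $\log n\le N^{1/6}$, this gives $|J_v|\le m/N$. Hence $J=S\cup\bigcup_vJ_v$ has at most $11m$ elements.

For $j\notin J$ we have $|\bar g_j|\le2\epsilon^2$. By (11) and property 2, this forces $|\bar e_j|/2\le2\epsilon$. So $(v,j)\in\mathcal T^+$ implies $|g^0_{vj}|\ge1-3\epsilon$.

Let $T_v^+$ be the part of $\mathcal T^+$ at node $v$. Properties 1 and 4 give
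$$h\|A_{v,T_v^+\cup J}\|^2\le N^{-2}.\tag{12}$$
By property 3, every $j\notin J$ is missing from some $T_v^+$.

*Step 4: the spectrum.* Let $D$ be supported on $\mathcal T^+$. By (12), $\langle D,\mathsf HD\rangle\le\|D\|_F^2$.

For the lower bound, put $d_v'=d_v-\bar d_J$, where $\bar d_J$ is extended by zero. Then $\|D\|_F^2=\|D'\|_F^2+N\|\bar d_J\|^2$. Each $j\notin J$ has $d_{vj}=0$ at some node, so $\|\bar d_{J^c}\|\le\|D^\perp\|_F$ and
$$\|D'\|_F^2\le(N+1)\|D^\perp\|_F^2 .$$
Using (12) and property 4,
$$\langle D,\mathsf HD\rangle\ge\frac{\|D'\|_F^2}{2(N+1)}+\frac h2\|A\bar d_J\|^2-\frac{\|D'\|_F^2}{N^2}\ge\frac{hm}{4}\|D\|_F^2 ,$$
because $hm\le N^{-3}$. Thus $\|\mathsf M_{\mathcal T^+}\|\le1-hm/4$, and Lemma 6 concludes.

**Part (c).** Let $h=\gamma/m$. Run Algorithm 1 on the columns in $S$ alone, and let $f_i\in\mathbb R^S$ be $x_{0,S}$ minus the common estimate at time $2i$. This sequence depends only on $A_S$.

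Thresholding moves an entry by at most the threshold, and (9) gives $\|\Sigma/m-I\|\le\omega/4$. By induction,
$$\|f_{i+1}\|\le\big(1-\gamma(1-\omega/4)\big)E_i+\sqrt k(\alpha_i+\alpha_i')=E_{i+1}.$$

The true run agrees with this one on $S$ for as long as it vanishes off $S$ at even times. In that case, for $j\notin S$,
$$x_{v,j}(2i+1)=\eta_{\alpha_i}\big(h\langle a_{vj},A_{v,S}f_i\rangle\big).$$
Given $A_S$, the node average of the right side is centered and is $h\sqrt{2m/N}E_i$-Lipschitz in the remaining Gaussian entries. By (F1), its modulus exceeds $\alpha_i'$ with probability at most $2\exp(-\omega^2mN/64k)\le n^{-4}$. A union bound shows that the agreement persists for all $t\le n^2$. This proves the claim at even times.

For odd times, put $r_v=\|A_{v,S}f_i\|$. By (3), $r_v\le(\sqrt m+2\sqrt k)E_i$, and hence $\alpha_i\ge hr_v(\mu-3)_+$. A standard Gaussian $G$ satisfies $\mathbb E(|G|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$. With $K_1=m\kappa e^{3\mu}$ as above, (F1) gives w.h.p., for all nodes and all these times,
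$$\|x_{v,S^c}(2i+1)\|\le hr_v\big(\sqrt{K_1}+C\sqrt\Lambda\big).$$
On $S$ the error is at most $2E_i+h(\sqrt m+2\sqrt k)r_v$.

We have $K_1\ge\max\{m,k\}$. Indeed, $K_1\ge n$ when $\mu\le3$, and $K_1\ge m\ge k$ otherwise. Also $h\sqrt{K_1}=R/\sqrt m$. Therefore
$$\|x_v(2i+1)-x_0\|\le2E_i+CRr_v/\sqrt m .$$
The bound at each node follows from the bound on $r_v$. The bound on $\operatorname{err}$ follows from $N^{-1}\sum_vr_v^2\le2mE_i^2$. Finally, $\omega\gamma\ge Re^{-3\mu}/\sqrt\kappa$ gives the halving time. ∎
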